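# Stable Invariant Graph Encodings of Relational Data Support Exactly the Acyclic Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) sees a relational database only through a graph that encodes it. The encoding should expose the joins in the data. It should also be stable, in that a tuple update changes few edges and node features. We determine when both are possible, among all encodings that depend only on the current database and are invariant under renaming of values. An encoding *supports* a join if, for each atom, message passing can separate tuples that fill that atom in different numbers of join results. One encoding with $O(1)$ changes per update supports every acyclic join. We prove that supporting any cyclic join forces $m^{\Omega(1)}$ changes for some update on databases of at most $m$ tuples. The bound needs no complexity assumption and holds for networks of any depth and precision. When nodes are named by values and compared by name, it improves to $\Omega(m^{1/r})$ for arity $r$. A randomized encoding attains this in expectation for the Loomis–Whitney join. For graph inputs, an invariant transformation with $m^{o(1)}$ changes per update lets message passing count a connected pattern at a root vertex only if the pattern is a tree.

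## 1 Introduction and Motivation

The paper *Stable GNN Embeddings for Relational Data*, cited here as SGE, identifies two obstacles to learning inside a database. Tables must be converted into a graph that retains what matters, and the result must withstand updates. SGE bounds the movement of embeddings in terms of the change in the graph, and compares six conversions experimentally. This leaves a basic question: **how much can the best stable conversion reveal to a GNN?**

The limits of message passing do not answer it, because the encoding can do part of the work. It can add a node for each triangle, attach pattern counts, or copy the graph once per vertex. Veličković (2022) argues that essentially any graph computation is message passing on a modified graph. Restricting the size of that graph does not settle the question either, since writing the answers on the nodes takes linear space. These constructions all react strongly to some updates, but a better one might not.

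Our **first contribution** is a dichotomy for all invariant encodings (Theorem 2). Acyclic joins can be supported with constantly many changes per update, while every cyclic join needs polynomially many. The positive half is essentially known, and the lower bound is new. It allows the encoder unlimited computation, and it compares consecutive graphs under the best matching of their auxiliary nodes.

Our **second contribution** is the exact size of this gap when nodes are compared by name, as in SGE, and a random seed is allowed (Theorem 3). In arity $r$, the cheapest cyclic join costs $\Theta(m^{1/r})$ expected changes per update.

Our **third contribution** concerns node embeddings of ordinary graphs (Theorem 4). No stable invariant preprocessing lets message passing count, at a root vertex, a connected pattern with a cycle. With named nodes, matching a node-marking subgraph GNN requires $m^{1-o(1)}$ changes per update.

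The triangle join $R(a,b),S(a,z),T(b,z)$ shows the idea. Let $R$ be complete on $2n\times2n$ values. Then insert $4n$ tuples that link each $a$ and each $b$, according to its parity, to one of two new values $z$. Half of the $4n^2$ tuples of $R$ now lie in a triangle. The encoding must respond symmetrically, and a small symmetric response cannot touch a node that depends on both $a$ and $b$. We show that no message from the other nodes can tell a tuple whether its two parities agree.

## 2 Related Work

**Stability of GNNs** Gama et al. (2020), SGE and Gany et al. (2026) bound the response of a network to a given change in its graph. We bound from below the change that the encoding must make.

**Expressiveness of GNNs** Color refinement counts homomorphisms from trees (Dvořák, 2010; Dell et al., 2018). Scheidt & Schweikardt (2024) define a relational version, characterize it by acyclic structures, and run it on a compact graph representation. Our positive result for acyclic joins combines such a representation with the algorithm of Yannakakis (1981). Cyclic patterns become accessible through extra features (Barceló et al., 2021), graph transformations (Jogl et al., 2023), subgraph and higher-order networks (Zhang et al., 2024), and homomorphism networks (Schönherr et al., 2026). These works analyze particular families of constructions.

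**Lower bounds for cyclic joins** Known dichotomies rely on complexity conjectures (Bagan et al., 2007; Brault-Baron, 2013; Wang & Hu, 2026) or restrict the computation, for instance to relational algebra (Leinders & Van den Bussche, 2007) or to union–product circuits (arXiv:2612.46474). They do not apply to an encoder that may evaluate the join at no cost.

**Techniques** Our hard databases are parity constructions in the tradition of Cai et al. (1992); Atserias & Kolaitis (2021) use related ones for cyclic schemas. We compare homomorphism counts through cosets, as in Roberson (2022). Deriving structure from small orbits is standard for choiceless computation and symmetric circuits (Blass et al., 1999; Anderson & Dawar, 2017). Here it is applied to the difference between two encodings. Our Loomis–Whitney encoding adapts the heavy–light partitions of Ngo et al. (2012) and Kara et al. (2019).

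## 3 Graph Neural Networks and Encodings

### 3.1 Preliminaries

**Databases** Fix a schema of maximum arity $r$ and an infinite set of values. A database $D$ is a finite set of tuples $R(a_1,\dots,a_l)$. Its *items* are its tuples and its values. A simple graph without isolated vertices is treated as a database whose tuples are unordered edges.

**Joins** A join $Q$ is a finite nonempty set of atoms $R(x_1,\dots,x_l)$ over variables. Relation names and variables may repeat. A *match* maps variables to values so that every atom becomes a tuple of $D$. A *root* $\rho$ is an atom or a variable of $Q$. The *count* of an item $t$ is the number of matches that send $\rho$ to $t$.

Two variables are adjacent in the *primal graph* if they share an atom. The join is *acyclic* if it has a *join tree*, which is a tree on its atoms in which the atoms containing any given variable form a subtree. The pair $(Q,\rho)$ is a *core* if every match of $Q$ in itself that fixes $\rho$ is an automorphism. This holds whenever no relation name repeats.

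**Graphs** An encoded graph $G$ is a finite set of labelled arcs $(u,\text{label},v)$, and $|G|$ is their number. Labels are arbitrary, and node features are labels of loops. Two distinct nodes are neighbors if an arc joins them in either direction.

**MPNNs** A message passing neural network starts with the same state at every node. In each layer, the new state of $v$ is an arbitrary function of:

- the state of $v$;
- the multiset, over arcs at $v$, of the label, the direction (in, out or loop) and the state of the other end;
- the multiset of all states in the graph.

We write $u\sim v$ if every MPNN gives $u$ and $v$ the same embedding. Nodes related by an automorphism satisfy $u\sim v$.

### 3.2 Encodings and their sensitivity

**Definition 3.1 (Encoding).** An *encoding* $E$ maps each database $D$ to a graph, with $E(\emptyset)=\emptyset$. The graph has one *data node* $v_t$ for each item $t$ of $D$, and its other nodes are *auxiliary*.

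- $E$ is *invariant* if, for every permutation $g$ of the values, some isomorphism $E(D)\to E(gD)$ sends each $v_t$ to $v_{gt}$.
- $E$ is *named* if its nodes are nested finite tuples and sets built from values of $D$ and fixed symbols, and $E(gD)=gE(D)$. Here $g$ acts on node names and leaves labels unchanged.

Named encodings are invariant. The 5-DB construction of SGE is named when its features are node types and schema names.

**Definition 3.2 (Sensitivity).** For invariant encodings, $\operatorname{dist}(G,\hat G)$ is the minimum of $|G\triangle\hat G|$ over all renamings of the auxiliary nodes of $\hat G$. In statements about named encodings, it is $|G\triangle\hat G|$ itself. The *sensitivity* is
$$s(m)=\sup_{|D|<m,\ t}\ \operatorname{dist}\big(E(D),E(D\cup\{t\})\big).$$
A *randomized* encoding is drawn once from a family of invariant, or named, encodings. Its sensitivity uses the expected distance.

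**Definition 3.3 (Support).** $E$ *supports* $(Q,\rho)$ if, in every database, items $t,t'$ with different counts satisfy $v_t\not\sim v_{t'}$. It supports $Q$ if it supports $(Q,\rho)$ for every atom $\rho$. For a randomized encoding, every member of the family must do so.

This requirement is weak, because the separating network may depend on the database. Asymptotic constants below depend only on the schema and the join.

## 4 Stability of Encodings

### 4.1 Existing results

The bound of SGE on the movement of embeddings is proportional to $\|S-\hat S\|_{op}$, where $S,\hat S$ are the shift operators before and after an update. For 0/1 adjacency matrices, the number of changed entries is $\|S-\hat S\|_F^2\ge\|S-\hat S\|_{op}^2$. Low sensitivity therefore controls that factor. Our lower bounds concern the number of changes, and make no claim about the operator norm.

We use one classical result on joins.

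**Theorem 1** (Beeri et al., 1983). A join is acyclic if and only if its primal graph has no chordless cycle of length at least four and each of its cliques is contained in an atom.

### 4.2 The dichotomy

**Theorem 2.** Let $Q$ be a join over a schema of maximum arity $r$.

1. If $Q$ is acyclic, it is supported by a deterministic named encoding of sensitivity $O(1)$. This encoding does not depend on $Q$, and one MPNN with $O(|Q|)$ layers computes the counts on all databases.
2. If $Q$ is cyclic, it has an atom $\rho$ such that every invariant encoding supporting $(Q,\rho)$, randomized or not, has
$$s(m)=\Omega\big(m^{1/(r(r+1))}\big).$$

Part 1 is Proposition 5, and Appendix A.4 proves part 2.

For named encodings we obtain the best possible exponent. The *Loomis–Whitney join* $\mathrm{LW}_r$ has variables $x_0,\dots,x_r$ and, for each $i$, an atom $R_i$ on all variables except $x_i$. It is cyclic for $r\ge2$, and $\mathrm{LW}_2$ is the triangle.

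**Theorem 3.**

1. For cyclic $Q$ and the atom $\rho$ of Theorem 2, every named encoding supporting $(Q,\rho)$, randomized or not, has $s(m)=\Omega(m^{1/r})$.
2. For $r\ge2$, a randomized named encoding with $s(m)=O(m^{1/r})$ supports $\mathrm{LW}_r$.

Appendix A.3 proves part 1, and part 2 is Proposition 6.

**Remark 1** If $(Q,\rho)$ is a core, all our lower bounds hold for the easier task of separating zero counts from positive ones. In the instances for Theorem 3, all tuples of the root atom then receive the same embedding, although exactly half take part in the join.

**Remark 2** Any two of stability, invariance and support for a cyclic join can be achieved. Writing the counts on the data nodes is invariant and has sensitivity $O(m)$. Adding distinct identifiers to the value nodes of Definition 5.1 keeps the sensitivity constant and lets an MPNN reconstruct the database. Independent random node features, as in the experiments of SGE, act as such identifiers and fall outside our theorems.

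One might instead hope to change many real-valued features by small amounts. The network then has to amplify those changes.

**Corollary 3.1.** Let $Q,\rho$ be as in Theorem 3(1), and let $E$ be a deterministic named encoding with $s(m)=o(m^{1/r})$. Add feature vectors $x_D(v)$ with $x_{gD}(gv)=x_D(v)$, taken to be zero outside $E(D)$. Suppose that, on databases with at most $m$ tuples:

- every update $D\to\hat D$ satisfies $\sum_v\|x_D(v)-x_{\hat D}(v)\|\le s'$;
- the outputs of a real-valued MPNN differ by at least $\gamma$ on tuples with different counts;
- moving each feature vector by at most $\varepsilon$ moves each output by at most $\Lambda\varepsilon$.

Then $\Lambda s'=\Omega(\gamma\, m^{1/r})$.

### 4.3 Node embeddings

We now take simple graphs as inputs and a vertex as the root. Counts are then rooted homomorphism counts.

**Theorem 4.** Let $Q$ be a connected simple graph with at least one edge, and let $\rho$ be any of its vertices.

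1. If $Q$ is a tree, an encoding of sensitivity $O(1)$ supports $(Q,\rho)$. Otherwise, every invariant encoding supporting $(Q,\rho)$ has $s(m)=\Omega(m^{1/19})$.
2. If $Q=K_{2,k}$ with $k\ge2$, and $\rho$ is on a side of size two, every named encoding supporting $(Q,\rho)$ has $s(m)=\Omega(m^{1-1/k})$.

Both lower bounds hold for randomized encodings. They are proved in Appendices A.4 and A.3, respectively.

The *node-marking* encoding makes one copy of the graph for each vertex $u$, marks $u$ in that copy, and joins $v_u$ to all its nodes. Its sensitivity is $O(m)$. It supports every $K_{2,k}$, since the count of $u$ is the sum over vertices $y$ of the $k$-th power of the number of common neighbors of $u$ and $y$. Part 2 therefore shows that its sensitivity is nearly optimal.

**Corollary 4.1.** Suppose that MPNNs on a named encoding separate all vertex pairs that they separate on the node-marking encoding. Then $s(m)=\Omega(m^{1-\varepsilon})$ for every fixed $\varepsilon>0$.

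**Remark 3** In higher arity the choice of root matters. Root the cyclic join $R(z,a,b),S(z,b,c),T(z,a,c)$ at $z$. An update changes the count of only one value, so storing these counts has constant sensitivity.

## 5 Application: Optimal Encodings for Relational Databases

**Acyclic joins** For a tuple $t$ and a sequence $\pi$ of positions, let $t[\pi]$ be the corresponding sequence of values.

**Definition 5.1 (Slice encoding).** Give each tuple node $v_t$ a loop recording its relation name $R$ and which of its entries are equal. For every sequence $\pi$ of distinct positions, including the empty one, add an arc labelled $(R,\pi)$ from $v_t$ to a *slice node* $w_{t[\pi]}$. The data node of a value $a$ is $w_{(a)}$.

**Proposition 5.** The slice encoding is named and has sensitivity at most $1+3\,r!$. For every acyclic $Q$ and every root, an MPNN with $O(|Q|)$ layers computes all counts on it.

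By Theorem 2, this single encoding supports every join that any invariant encoding of sensitivity $m^{o(1)}$ supports.

The slices of length greater than one are useful. Consider the acyclic join $R(x,y),S(x,y)$, with $x$ and $y$ ranging over disjoint copies of $\mathbb Z_3$. Let $R$ hold when $y-x\in\{0,1\}$, and $S$ when $y=x$. In 5-DB with node types and schema names as features, all $R$-tuples receive the same embedding, although only half of them join.

**Cyclic joins** For $\mathrm{LW}_r$ we add nodes for a slowly changing superset of the matches, and let the network check them.

**Proposition 6.** For $r\ge2$, there is a randomized named encoding of sensitivity $O(m^{1/r})$ on which an MPNN with $O(1)$ layers computes the counts of $\mathrm{LW}_r$ at every atom.

Appendix A.5 proves both propositions.

## 6 Conclusion

For invariant encodings, acyclicity is exactly the boundary between joins that can be supported with constant sensitivity and joins that need polynomial sensitivity. Two questions remain open. We do not know the optimal exponents when auxiliary nodes may be renamed. We also have not classified individual roots of cyclic joins in arity three and above.

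## A Proofs

### A.1 Two tools

If $|D\cup P|\le m$, inserting tuples one at a time and using the triangle inequality gives
$$\mathbb E\,|E(D)|\le s(m)|D|,\qquad \mathbb E\operatorname{dist}\big(E(D),E(D\cup P)\big)\le s(m)|P|.\tag{1}$$

An arc *touches* a set $K$ of nodes if it has an end in $K$. We write $\partial K$ for the nodes outside $K$ that have a neighbor in $K$.

**Lemma 7.** Let $K$ be a set of nodes of $\hat G$, and let $X$ be the graph formed by the arcs that touch $K$. Let $g$ be an automorphism of $X$ with $gK=K$. If $gw\sim w$ in $\hat G$ for all $w\in\partial K$, then $gv\sim v$ in $\hat G$ for all $v\in K$.

*Proof.* Fix an MPNN. We show by induction on the layer that $v$ and $gv$ have equal states for all $v\in K\cup\partial K$. The initial states are equal, and on $\partial K$ the claim is the hypothesis. For $v\in K$, the map $g$ is a bijection from the arcs at $v$ to the arcs at $gv$. It preserves labels, directions and, by induction, the previous states of the ends. So both nodes receive the same input. ∎

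### A.2 The hard databases

**Definition A.1.** Let $1\le k'<k$. A *$(k,k')$-obstruction* for $(Q,\rho)$ consists of a nonempty set $Y$ of variables and a set $I_x\subseteq[k]$ for each variable, empty for $x\in Y$. For an atom $e$, put $I_e=\bigcup_{x\in e}I_x$. We require:

1. $Y$ and each set $\{x:i\in I_x\}$ are connected in the primal graph;
2. $\rho$ avoids $Y$, and $I_\rho=[k]$;
3. the atoms $e$ that meet $Y$ have $|I_e|\le k'$, and their sets $I_e$ cover $[k]$.

**Lemma 8.** Every cyclic join has an atom $\rho$ with a $(k,k-1)$-obstruction for some $2\le k\le r$. The rooted pattern $K_{2,k}$ has a $(k,1)$-obstruction.

*Proof.* By Theorem 1 there are two cases. If $x_1,x_2,y_1,\dots,y_l$ is a chordless cycle with $l\ge2$, take $k=2$ and $Y=\{y_1,\dots,y_l\}$. Otherwise, let $\{x_1,\dots,x_k,y\}$ be a minimal clique contained in no atom, so $k\ge2$, and take $Y=\{y\}$.

In both cases some atom $\rho$ contains all the $x_i$, and no atom meeting $Y$ does. Each $x_i$ has a neighbor in $Y$. Set $I_{x_i}=\{i\}$ and leave all other sets empty.

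For $K_{2,k}$ with sides $\{\rho,y\}$ and $\{x_1,\dots,x_k\}$, take $Y=\{y\}$, $I_\rho=[k]$ and $I_{x_i}=\{i\}$. ∎

Fix an obstruction, a finite abelian group $A$, a surjective homomorphism $\phi:A\to\mathbb F_p$ with $p$ prime, and a nonzero linear form $\ell$ on $\mathbb F_p^k$. Apply $\phi$ to $A^k$ coordinatewise, and let
$$C=\{c\in A^k:\ell(\phi(c))=0\}.$$
Values will be pairs of a *tag* and a group element. For $c\in A^k$, define
$$h_c(x)=(x,\,c|_{I_x})\quad(x\notin Y),\qquad h_c(y)=(y,\,\phi(c))\quad(y\in Y),$$
and set
$$D=\{h_c(e): e\text{ avoids }Y,\ c\in A^k\},\qquad P=\{h_c(e): e\text{ meets }Y,\ c\in C\}.$$
The items $t_c=h_c(\rho)$ of $D$ are distinct, and $D$ does not depend on $\ell$. A tuple of $P$ is determined by $e$, $\phi(c)$ and $c|_{I_e}$. Hence
$$|D\cup P|\le|Q|\,|A|^k,\qquad |P|\le|Q|\,p^{k-1}(|A|/p)^{k'}.\tag{2}$$
Translation by an element of $C$ induces an automorphism of $D\cup P$.

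**Lemma 9.** If $c\in C$ and $c'\notin C$, the count of $t_c$ in $D\cup P$ exceeds that of $t_{c'}$. If $(Q,\rho)$ is a core, the latter count is zero.

*Proof.* By translation, assume $c=0$. Classify the matches by the tags they assign to the variables. The tuples with a given relation name and given tags form a subgroup, if there are any. So each nonempty class of matches is a group. Within a class, the matches sending $\rho$ to $t_{c'}$ form either the empty set or a coset of those sending $\rho$ to $t_0$. Thus no class contributes more to $t_{c'}$ than to $t_0$.

Consider the class that tags each variable by itself. It contains $h_0$. Suppose that one of its matches sends $\rho$ to $t_{c'}$. By condition 1, every $x$ with $i\in I_x$ carries the coordinate $c'_i$, and all variables of $Y$ carry one vector $z$ with $\ell(z)=0$. By condition 3, $z_i=\phi(c'_i)$ for every $i$. Then $c'\in C$, a contradiction. The inequality is therefore strict.

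Finally, the tags of any match $h$ with $h(\rho)=t_{c'}$ define a match $\psi$ of $Q$ in itself that fixes $\rho$. For a core, $h\circ\psi^{-1}$ would be a match of the kind just excluded. ∎

The last assertion of Lemma 9 gives Remark 1 in each argument below.

### A.3 Named encodings

Together with Lemma 8, the next lemma proves Theorem 3(1) and Theorem 4(2).

**Lemma 10.** If $(Q,\rho)$ has a $(k,k')$-obstruction, every named encoding supporting it has $s(m)=\Omega(m^{1-k'/k})$.

*Proof.* Let $n\ge6$ be even. Take $A=\mathbb Z_{2n}$, $p=2$, $\phi$ the parity map, and $\ell(z)=\sum_i z_i$. Let $m=|Q|(2n)^k$, $G=E(D)$ and $\hat G=E(D\cup P)$.

Suppose that $s(m)\le n^{k-k'}/(2^{k+2}|Q|)$. By (1), (2) and Markov's inequality, for large $n$ both of the following hold with probability at least $1/2$:
$$G\text{ has fewer than }\tfrac12\tbinom{2n}{n}\text{ nodes},\qquad |G\triangle\hat G|<n^k/2.\tag{3}$$
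We show that (3) makes all nodes $v_{t_c}$ indistinguishable in $\hat G$. By Lemma 9 this contradicts support, and monotonicity of $s$ then gives the bound for all large $m$.

*The groups.* The group $\mathcal G=\mathrm{Alt}(A)^k$ acts coordinatewise on $D$, and hence on $G$. Let $A_0,A_1$ be the parity classes. Let $\mathcal H\le\mathcal G$ consist of the elements that swap the classes in an even number of coordinates and preserve them in all others. It acts on a value $(y,z)$ by adding the indicator vector of the swaps to $z$. It preserves $D$ and $P$, and therefore $G$, $\hat G$ and $G\triangle\hat G$.

Call a node of $G$ *full* if none of the $k$ factors of $\mathcal G$ fixes it. The set $K$ of full nodes is $\mathcal G$-invariant and contains every $v_{t_c}$.

*Every full node has an $\mathcal H$-orbit of size at least $n^k$.* Let $L\le\mathcal G$ be its stabilizer, and let $L_i$ be the projection of $L$ to factor $i$. The intersection of $L$ with that factor is normal in $L_i$. It is not the whole factor, because the node is full. It is nontrivial, because its index in the factor is at most the number of nodes. Since $\mathrm{Alt}(A)$ is simple, $L_i\ne\mathrm{Alt}(A)$.

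The index of $L_i$ is also less than $\frac12\binom{2n}n$, which is the index of the stabilizer of the partition $\{A_0,A_1\}$. So for some $g\in L_i$, the set $gA_0$ meets both classes. Put $\Sigma=\mathrm{Alt}(A_0)\times\mathrm{Alt}(A_1)$. If $L_i$ contained $\Sigma$, it would also contain $\mathrm{Alt}(gA_0)$. Alternating groups on intersecting sets of size at least three generate the alternating group on the union, so this would force $L_i=\mathrm{Alt}(A)$.

Thus $L_i$ does not contain both factors of $\Sigma$. Proper subgroups of $\mathrm{Alt}(n)$ have index at least $n$, so $[\Sigma:\Sigma\cap L_i]\ge n$. The orbit of the node under $\Sigma^k\le\mathcal H$ therefore has size at least $\prod_i[\Sigma:\Sigma\cap L_i]\ge n^k$.

*Conclusion.* The ends of the arcs in $G\triangle\hat G$ form an $\mathcal H$-invariant set of fewer than $n^k$ nodes. So none of these arcs touches $K$.

Let $f_i$ be an element of factor $i$ that swaps the classes by $n$ transpositions. It is even because $n$ is even. Then $f_1$ preserves the arcs of $\hat G$ that touch $K$. Each $w\in\partial K$ is a node of $G$ fixed by some factor $i$. Since $f_1f_i\in\mathcal H$,
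$$f_1w=f_1f_iw\sim w\quad\text{in }\hat G.$$
Lemma 7 gives $f_1v\sim v$ for all $v\in K$. The group $\mathcal H$ is transitive on $C$, and $f_1$ maps $C$ onto its complement. So all $v_{t_c}$ are indistinguishable. ∎

*Proof of Corollary 3.1.* Use the same instance with $k'=k-1$ and $k\le r$. Condition (3) holds for large $n$. The function $v\mapsto\|x_D(v)-x_{D\cup P}(v)\|$ is $\mathcal H$-invariant and has sum at most $s'|P|$. At each full node it is therefore at most
$$\varepsilon=s'|P|/n^k=O(s'/n).$$
Reset the features of the full nodes of $\hat G$ to $x_D$. The resulting graph is $\mathcal H$-invariant, and it agrees with the featured graph of $D$ on all arcs touching $K$. By the last step above, the network gives all $v_{t_c}$ the same output on it. Hence $\gamma\le2\Lambda\varepsilon$, and $n=\Omega(m^{1/r})$ finishes the proof. ∎

### A.4 Distance modulo permutation

When auxiliary nodes may be renamed, the changed arcs need not form a symmetric set, and the automorphisms of the two graphs need not be compatible. We find a region that the changes miss, and align the symmetries there by Sylow's theorem.

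Let $p$ be prime and $j\ge2$. Let $V$ be the space of $j\times k$ matrices over $\mathbb F_p$, and $W$ the subspace of matrices that vanish outside the first row. A map $c\mapsto Mc+b$ with $M\in\mathrm{SL}_j(\mathbb F_p)$ and $b\in V$ is called *affine*. In a graph with distinct marked nodes $(v_c)_{c\in V}$, a *lift* of a map $f$ is an automorphism that sends each $v_c$ to $v_{f(c)}$.

**Lemma 11.** Suppose that every affine map lifts to $G$, and that $\sigma=|G|/|V|<p/2$. Then there is a set $\mathcal U\subseteq W\setminus\{0\}$ with $|\mathcal U|\le\sigma$ and the following property.

Let $H$ be a hyperplane of $W$ disjoint from $\mathcal U$. Let $\hat G$ be a graph with the same marked nodes, to which all translations by $H$ lift. Then, for all but at most $4|G\triangle\hat G|$ cosets $B$ of $W$, the nodes $v_c$ with $c\in B$ are pairwise indistinguishable in $\hat G$.

*Proof.* Call a node *heavy* if it has at least $p$ neighbors, and *light* otherwise. The graph $G$ has at most $2|G|/p<|V|$ heavy nodes. All marked nodes have the same number of neighbors, so they are light. Let $K_c$ be the connected component of $v_c$ among the light nodes of $G$.

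A permutation of $p$-power order on fewer than $p$ points is trivial. Applying this along paths from $v_c$ gives:

$(*)$ *An automorphism of $p$-power order that fixes $v_c$ fixes every node of $K_c\cup\partial K_c$.*

An affine map of order $p$ has a lift of $p$-power order, namely a suitable power of any lift.

**Step 1: the components are disjoint and small.** For $i\ne i'$, let $M_{ii'}$ be the matrix unit, and call $c\mapsto c+M_{ii'}c$ a *shear*. Shears have order $p$ and fix $0$, and every $c\ne0$ is moved by some shear. By $(*)$, $v_c\notin K_0$ for $c\ne0$. By translation, all $K_c$ are distinct components, so no arc touches two of them. They are images of one another under automorphisms, so each is touched by at most $\sigma$ arcs. In particular, $|\partial K_c|\le\sigma$.

**Step 2: every boundary node has a period in $W$.** Put $N(w)=\{c:w\in\partial K_c\}$. If $g$ lifts $f$, then $N(gw)=f(N(w))$.

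Fix $w\in\partial K_0$. Each of the $|V|$ translates of $N(w)$ equals $N(w')$ for some heavy $w'$, so two of them coincide. Hence the subgroup
$$T=\{b\in V:N(w)+b=N(w)\}$$
is nonzero. By $(*)$, shears preserve $N(w)$, and therefore $T$. So $T$ is closed under multiplication by each $M_{ii'}$ with $i\ne i'$. It follows that $T$ contains a nonzero $u_w\in W$, and also $M_{21}u_w$. Thus $|N(w)|\ge p^2\ge2p$.

Let $\mathcal U=\{u_w:w\in\partial K_0\}$. By translation, every nonempty set $N(w)$ has at least $2p$ elements and is invariant under some $u\in\mathcal U$.

**Step 3: most cosets are intact.** Let $\tau=|G\triangle\hat G|$. Call $c$ *intact* if no changed arc touches $K_c$ and every node of $\partial K_c$ is heavy in $\hat G$. The first condition fails for at most $2\tau$ points.

Suppose that a boundary node $w$ is not heavy in $\hat G$. There it is adjacent to fewer than $p\le|N(w)|/2$ of the sets $K_c$. So at least $|N(w)|/2$ arcs of $G$ between $w$ and light nodes were deleted. These arcs are different for different $w$. The second condition therefore also fails for at most $2\tau$ points.

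Thus all but $4\tau$ cosets consist of intact points. Fix such a coset $B$. For $c\in B$, the set $K_c$ is also the component of $v_c$ among the light nodes of $\hat G$. Let $K=\bigcup_{c\in B}K_c$. The graph $X$ formed by the arcs touching $K$ is the same in $G$ and in $\hat G$.

**Step 4: aligning the symmetries.** Let $\Gamma$ be the group of automorphisms $g$ of $X$ for which there is $\beta(g)\in W$ with
$$gv_c=v_{c+\beta(g)}\quad\text{and}\quad gK_c=K_{c+\beta(g)}\qquad\text{for all }c\in B.$$
The homomorphism $\beta:\Gamma\to W$ is onto, as we see by restricting automorphisms of $G$. The lifts to $\hat G$ of translations by $H$ restrict to a subgroup $\hat\Gamma\le\Gamma$ with $\beta(\hat\Gamma)=H$.

Choose a Sylow $p$-subgroup $\hat\Pi$ of $\hat\Gamma$, and a Sylow $p$-subgroup $\Pi$ of $\Gamma$ that contains it. Surjective homomorphisms map Sylow subgroups onto Sylow subgroups, so $\beta(\hat\Pi)=H$ and $\beta(\Pi)=W$. Fact $(*)$ holds in $X$ for $c\in B$, so $\beta$ is injective on $\Pi$.

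Let $w\in\partial K$. Choose $u\in\mathcal U$ that preserves $N(w)$, and let $g_u\in\Pi$ satisfy $\beta(g_u)=u$. Then $g_u$ permutes the nodes $w'\in\partial K$ with $N(w')\cap B=N(w)\cap B$. These nodes lie in a common $\partial K_c$, so there are fewer than $p$ of them. As $g_u$ has order $p$, it fixes $w$.

Since $u\notin H$, every $g\in\Pi$ has the form $\hat g\,g_u^{\,i}$ with $\hat g\in\hat\Pi$. The map $\hat g$ is the restriction of an automorphism of $\hat G$, so $gw=\hat gw\sim w$ in $\hat G$. Lemma 7 now applies to every $g\in\Pi$, and $\Pi$ is transitive on $\{v_c:c\in B\}$. ∎

**Lemma 12.** Let $D$ have distinct items $(t_c)_{c\in V}$ on which every affine map is induced by an automorphism of $D$. Let $\nu\ge1$. Let $(H,P)$ be a random pair of a hyperplane of $W$ and a set of tuples, with $|D\cup P|\le m$ and $|P|\le|Q|\nu/p$. Suppose that:

1. each nonzero $u\in W$ lies in $H$ with probability at most $2/p$;
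2. translations by $H$ are induced by automorphisms of $D\cup P$;
3. on at least $\nu$ cosets of $W$, the count of $t_c$ in $D\cup P$ is not constant.

Then every invariant encoding supporting $(Q,\rho)$ satisfies
$$p\le4\,s(m)\big(|D|/|V|+|Q|\big).$$

*Proof.* Draw the encoding and $(H,P)$ independently. Let $G=E(D)$, with marked nodes $v_{t_c}$, and let $\hat G$ be an optimal renaming of $E(D\cup P)$. By Lemma 11 and condition 3, one of three events must occur:

- $\sigma\ge p/2$;
- $\sigma<p/2$ and $H$ meets $\mathcal U$;
- $4|G\triangle\hat G|\ge\nu$.

The first has probability at most $2\,\mathbb E\sigma/p$ by Markov's inequality. The second has the same bound by condition 1, since $\mathcal U$ depends only on $G$. By (1), $\mathbb E\sigma\le s(m)|D|/|V|$, and the third has probability at most $4s(m)|Q|/p$. The three probabilities sum to at least one. ∎

*Proof of Theorem 2(2).* Take the obstruction of Lemma 8. Let $j=k+1$ and $A=\mathbb F_p^{\,j}$, and let $\phi$ be the first coordinate. Identify $A^k$ with $V$ by columns. An affine map acts on each column separately, so it induces an automorphism of $D$.

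Choose $\ell$ uniformly among the nonzero forms, and put $H=W\cap C$. Conditions 1 and 2 of Lemma 12 hold. Each of the $\nu=p^{k^2}$ cosets of $W$ meets both $C$ and its complement, so Lemma 9 gives condition 3. By (2), we have $|P|\le|Q|p^{k^2-1}$, and we may take $m=|Q|p^{k(k+1)}$. Hence $s(m)\ge p/(8|Q|)$. Bertrand's postulate, monotonicity of $s$ and $k\le r$ give the theorem. ∎

*Proof of the lower bound in Theorem 4(1).* Take a cycle of $Q$, and let $Y_0$ be the vertex set of a shortest path from $\rho$ to it. Split the rest of the cycle into two nonempty paths $Y_1,Y_2$. These three sets are disjoint, connected and pairwise adjacent.

Let $j=k=3$ and $q=\lceil\sqrt p\,\rceil$. For $c\in V$ with columns $c_1,c_2,c_3$, and for $a,b\in[q]$, define
$$h_{c,a,b}(x)=\begin{cases}(x,\ c)&x\in Y_0,\\ ((x,a),\ c_1-ac_3)&x\in Y_1,\\ ((x,b),\ c_2-bc_3)&x\in Y_2,\\ (x,\ 0)&\text{otherwise.}\end{cases}$$
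Let $D$ consist of the images, under all these maps, of the edges of $Q$ that do not join $Y_1$ to $Y_2$. Put $t_c=(\rho,c)$. Every affine map induces an automorphism of $D$.

Choose $a,b\in[q]$ and $\mu\in\mathbb F_p$ independently and uniformly, and set
$$C=\{c\in V: c_2-bc_3=\mu(c_1-ac_3)\},\qquad H=W\cap C.$$
Let $P$ consist of the images of the edges between $Y_1$ and $Y_2$ under $h_{c,a,b}$, for these $a,b$ and all $c\in C$. Each image is determined by the edge and by $c_1-ac_3$, so $|P|\le|Q|p^3$. Also $|D\cup P|\le m:=q|Q|p^9$. We check the conditions of Lemma 12 with $\nu=p^4$.

1. Let $u\in W\setminus\{0\}$ have first row $(u_1,u_2,u_3)$. At most one pair $(a,b)$ makes both $u_1-au_3$ and $u_2-bu_3$ vanish. For any other pair, at most one $\mu$ puts $u$ in $H$. So $\Pr[u\in H]\le q^{-2}+p^{-1}\le2/p$.
2. Translations by $C$ preserve both $D$ and $P$.
3. The edges with given tags again form a subgroup, if there are any. Consider a match that sends $\rho$ to $t_c$ and gives each $x$ a tag of the form $x$ or $(x,\cdot)$. By connectivity, it carries $c$ throughout $Y_0$, and one index and one vector throughout each of $Y_1$ and $Y_2$. An edge between $Y_1$ and $Y_2$ forces the indices to be $a,b$, and the second vector to be $\mu$ times the first. The edges to $Y_0$ force the vectors to be $c_1-ac_3$ and $c_2-bc_3$. So $c\in C$. Since $h_{0,a,b}$ is such a match for $c=0$, the proof of Lemma 9 applies, including its assertion about cores. Exactly $p^4$ cosets of $W$ meet $C$, and none is contained in $C$.

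Thus $s(m)\ge p/(8q|Q|)=\Omega(p^{1/2})$, while $m=O(p^{19/2})$. Bertrand's postulate and monotonicity give $s(m)=\Omega(m^{1/19})$. ∎

### A.5 The constructions

*Proof of Proposition 5.* Each arc is determined by a single tuple, and a tuple creates at most $1+\sum_{i=0}^r r!/i!\le1+3\,r!$ arcs.

Root a join tree at the chosen atom. Let $n_e(t)$ count the matches of the subtree at $e$ that send $e$ to $t$. This is zero unless $t$ has the relation name of $e$ and satisfies the equalities imposed by its repeated variables. The loop at $v_t$ records this information. For a child $f$ of $e$, let $\pi_f$ and $\pi'_f$ list one position of each shared variable in $e$ and in $f$, in the same order. The join tree property gives
$$n_e(t)=\prod_{f\text{ child of }e}\ \ \sum_{t':\ t'[\pi'_f]=t[\pi_f]}n_f(t').$$
One layer computes the sums at the slice nodes, and the next computes the products. For a variable root, choose an atom $e$ containing it and sum $n_e$ at the value nodes.

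Applying this construction to both orientations of each edge, and adding a data node for each unordered edge, proves the tree case of Theorem 4(1). ∎

*Proof of Proposition 6.* By induction on $r\ge1$, we construct a random map $J_r$ from databases to sets of $(r+1)$-sequences of their values. For every seed, $J_r$ commutes with permutations of values, and $J_r(D)$ contains all matches of $\mathrm{LW}_r$. For an insertion $D\to\hat D$ with $|\hat D|=m$, it satisfies
$$|J_r(D)|=O(|D|^{1+1/r}),\qquad \mathbb E\,|J_r(D)\triangle J_r(\hat D)|=O(m^{1/r}).\tag{4}$$

For $r=1$, take $R_1\times R_0$.

For $r\ge2$, let $D_a$ consist of the tuples of $R_1,\dots,R_r$ with $x_0=a$, with that entry removed. This is a database for $\mathrm{LW}_{r-1}$. Draw $\xi$ uniformly from $[1,2]$, and independently draw one seed for $J_{r-1}$. Put $\theta=|D|^{1-1/r}$. Call $a$ *frequent* if $|D_a|>\xi\theta$, and *rare* otherwise. Define
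$$J_r(D)=\bigcup_{a\text{ frequent}}\{a\}\times R_0\ \ \cup\ \bigcup_{a\text{ rare}}\{a\}\times J_{r-1}(D_a).$$
This set contains all matches, and the map commutes with permutations. There are at most $|D|^{1/r}$ frequent values, each contributing at most $|D|$ sequences. A rare value contributes $O(|D_a|\,\theta^{1/(r-1)})=O(|D_a|\,|D|^{1/r})$. This proves the first bound in (4), and shows that every single value contributes $O(|D|)$ sequences.

For the second bound, we may assume $m\ge2$. Put $\hat\theta=m^{1-1/r}$, and distinguish three kinds of values.

- The values frequent in both databases contribute at most $m^{1/r}$ changes in total.
- Among the values rare in both, at most one has $D_a\ne\hat D_a$. Conditionally on $\xi$, it contributes $O(\hat\theta^{1/(r-1)})=O(m^{1/r})$ expected changes.
- A value that switches status contributes $O(m)$ changes. Switching requires $\theta<|\hat D_a|\le2\hat\theta+1$, which holds for $O(m^{1/r})$ values. It also requires $\xi$ to lie between $|D_a|/\theta$ and $|\hat D_a|/\hat\theta$. This has probability $O(1/m)$ if $D_a=\hat D_a$, and $O(1/\theta)$ for the at most one other value. The expected contribution is $O(m^{1/r})$.

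This proves (4).

Now extend the slice encoding by a node for each sequence in $J_r(D)$. For each $i$, join it by an arc labelled $i$ to the slice node obtained by deleting entry $i$, creating that node if needed. By (4), the sensitivity is $O(m^{1/r})$.

The network first tells each slice node which relations contain it. Each new node then checks whether it is a match. Finally, the results are summed at the slice nodes, separately for each label $i$, and passed to the tuples of $R_i$. ∎
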